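# A Short Proof of the Uniform Bahadur Representation for Regression Quantiles

Claude

*Autonomous unpublished manuscript*

## Abstract

Koenker and Portnoy showed that regression quantiles have a Bahadur representation with remainder $O(n^{-1/4}\log n)$, uniformly over quantile levels in $[\epsilon,1-\epsilon]$. A short, self-contained proof is given. The setting is theirs: a fixed number of parameters, a nonrandom design satisfying three growth conditions, and i.i.d. errors whose density is positive and smooth over the relevant range. Their fourth design condition is not needed, and the bound holds for all minimizers, outside an event whose probability is smaller than any prescribed power of $1/n$. The proof consists of an exponential inequality on a lattice and one deterministic lemma about subgradients, applied twice.

KEYWORDS: Regression quantiles, Bahadur representation, convexity, monotone maps, L-estimation.

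## 1. Introduction

A new proof is offered for the main theorem (Theorem 2.1) of Koenker and Portnoy (1986), hereafter KP.

The observations are taken to satisfy

$$y_i=x_i'\beta+u_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $p$ is fixed, the $x_i\in\mathbf R^p$ are nonrandom column vectors with first coordinate one, and the $u_i$ are i.i.d. with distribution function $F$. The $\theta$th regression quantiles of Koenker and Bassett (1978) form the set $\hat B_\theta$ of minimizers of the convex function

$$R_\theta(b)=\frac1n\sum_{i=1}^n\rho_\theta(y_i-x_i'b),\qquad \rho_\theta(u)=u\,[\theta-I(u\le0)]. \tag{1.2}$$

They estimate $\beta(\theta)=\beta+\xi(\theta)e_1$, where $\xi=F^{-1}$ and $e_1=(1,0,\dots,0)'$.

Bahadur (1966) approximated a sample quantile by a sum of independent variables, using an exponential bound on a grid and the monotonicity of the empirical distribution function. Jurečková (1984) gave a regression version at a fixed $\theta$. The uniform result of KP requires four ingredients:

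- a preliminary rate of consistency, derived from Portnoy (1985);
- an approximate estimating equation, derived from the linear programming form of (1.2);
- an exponential bound on a grid in $(\theta,b)$;
- an argument on the spacings of the errors, to fill in the grid.

Later uniform representations, some in much more general settings, rest on chaining or on empirical process inequalities. See Gutenbrunner, Jurečková, Koenker and Portnoy (1993), Chao, Volgushev and Cheng (2017), and Belloni, Chernozhukov, Chetverikov and Fernández-Val (2019).

Convexity has long been known to shorten such arguments. It makes a separate consistency proof unnecessary in Jurečková (1977), Pollard (1991), and Hjort and Pollard (1993). The last authors note in their Section 3B that their method does not readily give uniformity in $\theta$. Kato (2009) extended the method to obtain the limit law of the regression quantile process.

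The closest earlier work is Niemiro (1992), who obtained remainder rates for a single convex criterion with i.i.d. data; see also Bose (1998). He bounds the subgradient on a finite net, extends the bound to a ball by convex combinations of net points, and then confines the minimizer by an argument on a small sphere. The idea that subgradients need to be controlled only on a net is taken from him. The device of testing monotonicity at a well-chosen point goes back to Minty (1962).

What is added here is Lemma 2.1, which replaces both of Niemiro's geometric steps by one inner product at one net point. The lemma applies whether it is the point or its subgradient that is known approximately. At $\hat\beta(\theta)$ the subgradient is known to be zero, and the lemma locates the point. At $\beta(\theta)$ the point is known, and the lemma evaluates the subgradient. The difference of the two conclusions is the representation. Of the four ingredients above only the exponential bound remains, and it needs no grid in $\theta$.

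Section 2 contains the proof. Section 3 records the consequence for L-estimators.

## 2. The Uniform Bahadur Representation

Fix $0<\epsilon<1/2$ and put $\Theta=[\epsilon,1-\epsilon]$. The design is assumed to satisfy:

**X1:** $n^{-1}\sum x_ix_i'=Q+Q_n$, with $Q$ positive definite and $\|Q_n\|=O(n^{-1/4})$.

**X2:** $\sum\|x_i\|^3=O(n)$.

**X3:** $\max_i\|x_i\|=O(n^{1/4})$.

For the errors we assume:

**F:** $F$ has a density $f$ and is strictly increasing on a neighborhood of $[\xi(\epsilon),\xi(1-\epsilon)]$. The function $\phi(\theta)=f(\xi(\theta))$ is positive and differentiable at each point of $\Theta$, and $\phi'$ is bounded on $\Theta$.

These are the conditions of KP, with their X4 omitted and two tacit points made explicit. In X1 the largest eigenvalue of $Q_n$ is taken in absolute value, since otherwise $Q$ would not be determined. In F, strict increase is implicit in KP, whose proofs take $f$ to be continuous and positive. It cannot be dropped: for the uniform law on $[0,1]\cup[2,3]$, $\phi$ is constant but the sample median is inconsistent.

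Condition F is used only through the following bounds. For some $L$, all $\theta\in\Theta$ and all real $t$,

$$\frac1L\le\phi(\theta)\le L,\qquad |F(\xi(\theta)+t)-\theta|\le L|t|,\qquad |F(\xi(\theta)+t)-\theta-t\phi(\theta)|\le Lt^2. \tag{2.1}$$

The first follows from compactness. For the others, the mean value theorem and differentiability at the two end points give $\phi(\theta+h)=\phi(\theta)+O(|h|)$ for small $h$, uniformly on $\Theta$. Near $[\xi(\epsilon),\xi(1-\epsilon)]$ we have $f=\phi\circ F$, so $f$ is bounded there, which gives the second bound for small $|t|$. Hence $f(\xi(\theta)+t)=\phi(\theta)+O(|t|)$, and this integrates to the third. Since $0\le F\le1$, enlarging $L$ covers the remaining $t$.

Recall that $w$ is a subgradient of a convex function $R$ at $z$ if $R(b)\ge R(z)+w'(b-z)$ for all $b$. If also $\tilde w$ is a subgradient at $b$, adding the two defining inequalities gives

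$$(b-z)'(\tilde w-w)\ge0. \tag{2.2}$$

***Lemma 2.1*** Let $R$ be convex on $\mathbf R^p$, let $c\in\mathbf R^p$ and $r>0$. Suppose that at each point $b$ of a set $N$ there is a subgradient $S(b)$ with

$$\|S(b)-(b-c)\|\le r .$$

Let $w$ be a subgradient at some point $z$, and put $z^*=c+w$. Suppose that, for at least one of the two points $z$ and $z^*$, every point at distance $4r$ from it is within $r$ of a point of $N$. Then $\|z^*-z\|\le8r$.

*Proof.* Suppose $\|z^*-z\|>8r$, and let $v$ be the unit vector pointing from $z$ to $z^*$. Let $m$ be the point of the segment $[z,z^*]$ at distance $4r$ from the end point named in the hypothesis. Then $m=z+sv=z^*-tv$ with $s,t\ge4r$. Choose $b\in N$ within $r$ of $m$. Since $b-c-w=b-z^*$,

$$b-z=sv+g,\qquad S(b)-w=-tv+h,\qquad\text{where }\|g\|\le r,\ \|h\|\le2r .$$

Therefore

$$(b-z)'(S(b)-w)\le-st+2rs+rt+2r^2\le st\left(-1+\tfrac12+\tfrac14+\tfrac18\right)<0,$$

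which contradicts (2.2). □

We can now prove the theorem of KP, with an explicit bound on the exceptional probability.

***Theorem 2.1*** Assume X1–X3 and F. For every $A>0$ there is a constant $C$ such that, for all large $n$, on an event of probability at least $1-n^{-A}$,

$$\left\|\sqrt n\,\big(\hat\beta(\theta)-\beta(\theta)\big)-\frac{1}{\sqrt n\,\phi(\theta)}\,Q^{-1}\sum_{i=1}^nx_i\,[\theta-I(u_i\le\xi(\theta))]\right\|\le C\,n^{-1/4}\log n \tag{2.3}$$

simultaneously for all $\theta\in\Theta$ and all $\hat\beta(\theta)\in\hat B_\theta$.

*Proof.* Replace $x_i$ by $Q^{-1/2}x_i$ and $b$ by $Q^{1/2}(b-\beta)$. This preserves X1–X3 and multiplies the vector in (2.3) by $Q^{1/2}$. We may therefore assume that $Q$ is the identity and $y_i=u_i$. In the new coordinates $\beta(\theta)$ is bounded on $\Theta$, and $x_i'\beta(\theta)=\xi(\theta)$ for every $i$.

A subgradient of $R_\theta$ at $b$ is

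$$S_\theta(b)=\frac1n\sum x_i\,[I(u_i\le x_i'b)-\theta].$$

Its centered version $Z(b)=S_\theta(b)-ES_\theta(b)$ does not depend on $\theta$. Put

$$r_n=n^{-3/4}\log n,\qquad d_n=n^{-1/2}\log n,\qquad N_\theta=\{b\in n^{-1}\mathbf Z^p:\ \|b-\beta(\theta)\|\le d_n\}.$$

Lemma 2.2 below provides an event of probability at least $1-n^{-A}$ on which

$$Z(a)=O\big(\sqrt{\log n/n}\big),\qquad Z(b)-Z(a)=O(r_n)\qquad\text{for all }\theta\in\Theta,\ a,b\in N_\theta. \tag{2.4}$$

We work on this event. All implied constants, and the meaning of "large $n$", are nonrandom and independent of $\theta$, $a$ and $b$.

Fix $\theta$ and write $\phi=\phi(\theta)$. For $b\in N_\theta$ and $\delta=b-\beta(\theta)$, (2.1), X1 and X2 give

$$ES_\theta(b)=\frac1n\sum x_i\,[F(\xi(\theta)+x_i'\delta)-\theta]=\phi\,\delta+\phi\,Q_n\delta+O(d_n^2)=\phi\,\delta+O(r_n).$$

Choose any $a\in N_\theta$ and set $c=\beta(\theta)-Z(a)/\phi$. Adding $Z(b)=Z(a)+O(r_n)$ to the last display and dividing by $\phi$, we obtain

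$$\|S_\theta(b)/\phi-(b-c)\|\le r\qquad\text{for all } b\in N_\theta, \tag{2.5}$$

where $r=Kr_n$ for a constant $K\ge1$.

For large $n$, every point of $\mathbf R^p$ is within $r$ of the lattice $n^{-1}\mathbf Z^p$. By (2.4) we also have $\|c-\beta(\theta)\|+5r\le d_n$. Hence every point at distance $4r$ from $c$, or from $\beta(\theta)$, is within $r$ of a point of $N_\theta$. So Lemma 2.1 applies to $R_\theta/\phi$, with $N=N_\theta$, in two ways.

First take $z=\hat\beta(\theta)$ and $w=0$, so that $z^*=c$. This gives

$$\|c-\hat\beta(\theta)\|\le8r. \tag{2.6}$$

Next take $z=\beta(\theta)$ and $w=S_\theta(\beta(\theta))/\phi$. This gives

$$\|c+S_\theta(\beta(\theta))/\phi-\beta(\theta)\|\le8r. \tag{2.7}$$

Subtracting eliminates $c$:

$$\|\hat\beta(\theta)-\beta(\theta)+S_\theta(\beta(\theta))/\phi\|\le16r .$$

After multiplication by $\sqrt n$, this is (2.3). □

It remains to verify (2.4), which involves only finitely many sums of independent variables.

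***Lemma 2.2*** Assume X1–X3 and F, and use the coordinates and notation above. For every $A>0$ and all large $n$, (2.4) holds with probability at least $1-n^{-A}$, with nonrandom implied constants independent of $\theta$, $a$ and $b$.

*Proof.* We use the usual Bernstein argument. Let $t>0$, and let $W_1,\dots,W_n$ be independent with $|W_i|\le1/t$ and $\sum EW_i^2\le V$. Since $e^x\le1+x+x^2$ for $|x|\le1$, and $1+x\le e^x$ for all $x$,

$$E\exp\{\pm t(W_i-EW_i)\}\le\exp\{t^2EW_i^2\}.$$

Markov's inequality then yields, for $k=2p+A+1$,

$$P\Big\{\Big|\sum(W_i-EW_i)\Big|>tV+\frac{k\log n}{t}\Big\}\le2n^{-k}. \tag{2.8}$$

By X3, choose $M$ with $\max_i\|x_i\|\le Mn^{1/4}$.

For the $j$th coordinate of $nZ(a)$, take $W_i=x_{ij}I(u_i\le x_i'a)$ and $V=\sum\|x_i\|^2=O(n)$. The choice $t=\sqrt{\log n/n}$ is admissible for large $n$, and it makes the threshold in (2.8) $O(\sqrt{n\log n})$.

For the $j$th coordinate of $n[Z(b)-Z(a)]$ with $a,b\in N_\theta$, take $W_i=x_{ij}[I(u_i\le x_i'b)-I(u_i\le x_i'a)]$. By (2.1), both $F(x_i'a)$ and $F(x_i'b)$ are within $L\|x_i\|d_n$ of $\theta$. Thus

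$$EW_i^2=x_{ij}^2\,|F(x_i'b)-F(x_i'a)|\le2Ld_n\|x_i\|^3,$$

and X2 allows $V=O(\sqrt n\log n)$. With $t=1/(Mn^{1/4})$, the threshold in (2.8) is $O(n^{1/4}\log n)$.

These sums depend on $(j,a,b)$ but not on $\theta$. All the sets $N_\theta$ lie in one fixed bounded set, which contains $O(n^p)$ lattice points. So there are $O(n^{2p})$ sums in all, and the probability that any of them exceeds its threshold is $O(n^{2p-k})$, which is at most $n^{-A}$ for large $n$. Dividing by $n$ gives (2.4). □

*Remark.* The rate $\sup_\Theta\|\hat\beta(\theta)-\beta(\theta)\|=O(\sqrt{\log n/n})$, with which KP begin, is here a by-product of (2.4) and (2.6). Also, when the errors form a single infinite sequence, taking $A=2$ and applying the Borel–Cantelli lemma shows that almost surely (2.3) holds for all large $n$.

## 3. Application to L-estimators

KP used the representation to study weighted averages of regression quantiles. Their limit theorem follows by the same integration as in their paper, now without X4.

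***Theorem 3.1*** Assume X1–X3 and F. Let $J$ be a bounded measurable function on $\Theta$, and let $\hat\beta(\theta)\in\hat B_\theta$ be chosen measurably in $\theta$ and the data. Then

$$\sqrt n\int_\Theta J(\theta)\,[\hat\beta(\theta)-\beta(\theta)]\,d\theta$$

converges in law to the centered normal distribution with covariance matrix $\sigma^2Q^{-1}$, where

$$\sigma^2=\int_\Theta\int_\Theta\frac{s\wedge t-st}{\phi(s)\phi(t)}\,J(s)J(t)\,ds\,dt. \tag{3.1}$$

*Proof.* By Theorem 2.1, the statistic equals $n^{-1/2}Q^{-1}\sum x_i\omega_i+O_p(n^{-1/4}\log n)$, where

$$\omega_i=\int_\Theta \frac{J(\theta)}{\phi(\theta)}\,[\theta-I(u_i\le\xi(\theta))]\,d\theta .$$

The $\omega_i$ are bounded and i.i.d., with mean zero and variance $\sigma^2$. By X1, the covariance matrix of the leading term tends to $\sigma^2Q^{-1}$. By X3, its summands are uniformly $O(n^{-1/4})$, so Lindeberg's condition holds. □

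## References

Bahadur, R.R. (1966). A note on quantiles in large samples. *Annals of Mathematical Statistics.* 37, 577–580.

Belloni, A., Chernozhukov, V., Chetverikov, D. and Fernández-Val, I. (2019). Conditional quantile processes based on series or many regressors. *Journal of Econometrics.* 213, 4–29.

Bose, A. (1998). Bahadur representation of $M_m$ estimates. *Annals of Statistics.* 26, 771–777.

Chao, S.-K., Volgushev, S. and Cheng, G. (2017). Quantile processes for semi and nonparametric regression. *Electronic Journal of Statistics.* 11, 3272–3331.

Gutenbrunner, C., Jurečková, J., Koenker, R. and Portnoy, S. (1993). Tests of linear hypotheses based on regression rank scores. *Journal of Nonparametric Statistics.* 2, 307–331.

Hjort, N.L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint, arXiv:1107.3806.

Jurečková, J. (1977). Asymptotic relations of M-estimates and R-estimates in linear regression model. *Annals of Statistics.* 5, 464–472.

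Jurečková, J. (1984). Regression quantiles and trimmed least squares estimator under a general design. *Kybernetika.* 20, 345–357.

Kato, K. (2009). Asymptotics for argmin processes: convexity arguments. *Journal of Multivariate Analysis.* 100, 1816–1829.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica.* 46, 33–50.

Koenker, R. and Portnoy, S. (1986). L-estimation for linear models. BEBR Faculty Working Paper 1263, University of Illinois. Published in *Journal of the American Statistical Association.* 82 (1987), 851–857.

Minty, G.J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal.* 29, 341–346.

Niemiro, W. (1992). Asymptotics for M-estimators defined by convex minimization. *Annals of Statistics.* 20, 1514–1533.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory.* 7, 186–199.

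Portnoy, S. (1985). Tightness of the sequence of empiric c.d.f. processes defined from regression quantiles. In J. Franke, W. Härdle and D. Martin (eds.), *Robust and Nonlinear Time Series Analysis.* Springer-Verlag.
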